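# Diffusion Least-Mean Squares With Data-Dependent Combiners: Stepsize Limits and Critical Degrees for White Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Diffusion least-mean squares (LMS) is known to be stable in the mean under any convex combination rule whose weights are independent of the regressors and errors, provided that each node meets the usual stepsize bound. Adaptive combiners lack this independence. This paper determines the cost of dropping it, for independent white Gaussian regressors. A stepsize is called safe if every causal convex rule keeps the mean-square error bounded. For a fixed filter length, we prove that i) a common stepsize that is safe for all networks with at most $\Delta$ links per node exists exactly when $\Delta\le2$ for real data and $\Delta\le4$ for complex data, where smaller stepsizes are required to be safe too; ii) a family of networks has a uniform safe range for every bounded spread of stepsizes exactly when its volume growth is subexponential; and iii) on a fully connected network of $N$ nodes the safe range ends at $(1+o(1))/(3\ln N)$ for real data and $(1+o(1))/\ln N$ for complex data. In the counterexamples, a local memoryless rule diverges almost surely.

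**Index Terms**—Adaptive combiners, adaptive networks, diffusion, last-passage percolation, stability, stepsize.

## I. INTRODUCTION

In a diffusion network, every node alternates between an LMS update and a convex combination of nearby estimates [2], [3]. A main attraction of the scheme is that, for static weights, individually stable nodes form a network that is stable in the mean, whatever the topology [4].

Takahashi, Yamada, and Sayed [1] proposed learning the weights online and extended this guarantee to random, time-varying convex weights [1, Theorem 4.4]. Their theorem assumes that the weights are independent of the current regressors and of the previous errors [1, Assumption 4.3]. A combiner that is computed from the estimates does not generally have this property. Later analyses make similar assumptions. The mean-square theory of asynchronous networks [5] takes the combination matrices to be independent of all other variables, and the analysis of the Gramian-based combiner [6] assumes independence on the grounds that the weights vary slowly. We are not aware of a published sharp stepsize limit for data-dependent weights.

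In this paper, we ask how much of [1, Theorem 4.4] survives when the weights may depend arbitrarily on the data processed so far. For independent white Gaussian regressors, we find that stability then depends on the topology, and we locate the transitions.

- **Critical degree (Theorem 5.3).** Fix the filter length and use a common stepsize. All small stepsizes are safe on all networks with at most two links per node (real data) or four links per node (complex data). With one more link per node, every small stepsize leads to divergence on some network of identical nodes.
- **Volume growth (Theorem 5.2).** For a fixed filter length, a family of networks has a uniform safe range for every bounded ratio of stepsizes if and only if its balls grow subexponentially.
- **Sharp limit (Theorem 4.2).** We give a safe range for all large networks and all filter lengths. Its constant is exact for nearly regular networks of diameter $o(\ln N)$.

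On fully connected networks, slow variation of the weights does not prevent divergence (Proposition 4.3). We also give a stability test for general regressor distributions (Theorem 4.1). It covers the convex combiners of [1] without their Assumption 4.3.

Our starting point is the block maximum norm argument of [1]. We apply it before taking expectations, which leads to a last-passage percolation problem. We borrow two probabilistic devices: the growth-process description of exponential passage times [7], and the embedding of a Galton–Watson process in a branching random walk [8], [9].

Section II states the model, and Section III reduces stability to the study of paths. Sections IV and V treat the stepsize and the topology, respectively. Section VI gives a numerical example, and Section VII concludes.

### A. Notation

Regressors are row vectors, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. Networks are finite, undirected, and connected, with $N\ge2$ nodes and diameter $D$. The neighborhood $\mathcal N_k$ contains $k$, so node $k$ has $n_k-1$ links, where $n_k=|\mathcal N_k|$. We put $n=\max_k n_k$ and $n_{\min}=\min_k n_k$. A *site* is a node–time pair $(k,i)$. The letter $C$ denotes absolute constants that may change from line to line.

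## II. CTA AND ATC DIFFUSION WITH DATA-DEPENDENT WEIGHTS

Node $k$ observes $d_k(i)=u_{k,i}w^o+v_k(i)$, where the unknown vector $w^o$ has length $M$. Starting from $\psi_{k,-1}=0$, the Adapt-then-Combine (ATC) algorithm computes

$$
\phi_{k,i}=\psi_{k,i-1}+\mu_k u_{k,i}^*\big(d_k(i)-u_{k,i}\psi_{k,i-1}\big),\qquad
\psi_{k,i}=\sum_{\ell\in\mathcal N_k}c_{\ell k}(i)\,\phi_{\ell,i}. \tag{1}
$$

**Assumption 2.1 (Data model):**

a) All regressors and noise samples are mutually independent and square integrable, with laws that do not depend on $i$. The noise has zero mean and positive variance.

b) The regressors are zero-mean Gaussian with covariance $I_M$, and $0<\mu_k<1$. Either all data are real ($\gamma=2$), or the regressors are circular complex ($\gamma=1$).

Both parts are in force throughout, except that Lemma 3.1 and Theorem 4.1 need only a).

Let $\mathcal F_i$ be the history up to time $i$. A *convex rule* is any choice of nonnegative $\mathcal F_i$-measurable weights with $\sum_{\ell\in\mathcal N_k}c_{\ell k}(i)=1$. The sequence $\phi_{k,i}$ in (1) is the output of the Combine-then-Adapt (CTA) algorithm with weights computed from past data. Hence both algorithms in [1, Fig. 4] are covered, when they use convex initial weights and the normalized rule [1, (18)].

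Our main counterexample is the *largest-norm rule*: node $k$ copies the vector of largest norm among $\{\phi_{\ell,i}\}_{\ell\in\mathcal N_k}$. This rule is local, has no memory, and uses no knowledge of $w^o$.

Write $\tilde\psi_{k,i}=w^o-\psi_{k,i}$, $\tilde\phi_{k,i}=w^o-\phi_{k,i}$, and $r_{k,i}=\|\tilde\psi_{k,i}\|$.

**Definition 2.2:** The stepsizes are *safe* if $\sup_{k,i}\mathrm E\,r_{k,i}^2<\infty$ under every convex rule. They are *divergent* if both of the following hold:

- Under the largest-norm rule, every $r_{k,i}$ tends to infinity exponentially fast, almost surely.
- Under some convex rule, $\sup_{k,i}\|\mathrm E\tilde\psi_{k,i}\|=\infty$.

The *stepsize limit* $\mu^\star$ is the supremum of those $\bar\mu$ for which every common stepsize $\mu\le\bar\mu$ is safe.

## III. PATH ANALYSIS

### A. Path Gains

The adaptation step gives
$$\tilde\phi_{k,i}=(I-\mu_ku_{k,i}^*u_{k,i})\tilde\psi_{k,i-1}-\mu_ku_{k,i}^*v_k(i).$$
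Let $e$ be the unit vector along $\tilde\psi_{k,i-1}$, or a fixed unit vector if this error vanishes. Define

$$
z_{k,i}=|u_{k,i}e|^2,\qquad \xi_{k,i}=\|(I-\mu_ku_{k,i}^*u_{k,i})e\|,\qquad J_{k,i}=\max\{1,\mu_k\|u_{k,i}\|^2-1\}.
$$

Dropping indices, we have

$$
\xi^2=1-\mu z\,(2-\mu\|u\|^2),\qquad |1-\mu z|\le\xi\le J. \tag{2}
$$

Put $\omega_i=\max_k\mu_k\|u_{k,i}\||v_k(i)|$. Every convex rule satisfies

$$
r_{k,i}\le\max_{\ell\in\mathcal N_k}\xi_{\ell,i}r_{\ell,i-1}+\omega_i, \tag{3}
$$

and the largest-norm rule also satisfies

$$
r_{k,i}\ge\max_{\ell\in\mathcal N_k}\xi_{\ell,i}r_{\ell,i-1}-\omega_i-2\|w^o\|. \tag{4}
$$

A *path* of length $T$ is a sequence $\pi_1,\dots,\pi_{T+1}$ with $\pi_{t+1}\in\mathcal N_{\pi_t}$. When started after time $j$, it visits the sites $(\pi_t,j+t)$ for $1\le t\le T$. Its *gain* is the product of $\xi$ over these sites. Let $W_{\ell k}(j,T)$ be the largest gain of a path from $\ell$ to $k$, or zero if there is no such path. Let $W_k=\max_\ell W_{\ell k}$. At most $n^T$ paths end at a given node.

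Under Assumption 2.1b, rotation invariance shows that the triples $(z_{k,i},\|u_{k,i}\|,v_k(i))$ are independent across nodes and independent of $\mathcal F_{i-1}$. Their laws do not depend on the rule. Moreover,

$$
\mathrm Ee^{-sz}=(1+\gamma s)^{-1/\gamma},\qquad \Pr(z>y)=e^{-(1+o(1))y/\gamma}\quad(y\to\infty). \tag{5}
$$

Call $x=\max\{0,-\ln\xi\}$ the *loss* of a site. For independent sites with stepsize $\mu$,

$$
\mathrm Ex^2\le C\mu^2,\qquad \mathrm E\min\{x_1,\dots,x_m\}\le C\mu\, m^{-\gamma}. \tag{6}
$$

To see this, note from (2) that $x\le2\mu z$ if $\mu z\le1/2$, and $x=0$ if $\mu z\ge2$. On $[1/2,2]$ the density of $\mu z$ is at most $C\mu^2$, and $\ln^2|1-y|$ is integrable. This proves the first bound. For $0\le t\le1$ we have $\Pr(x\le\mu t)\ge\Pr(z\le t/2)\ge t^{1/\gamma}/C$. Hence
$$\mathrm E\min_jx_j\le\mu\int_0^1e^{-mt^{1/\gamma}/C}dt+e^{-(m-1)/C}\,\mathrm Ex,$$
which proves the second.

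### B. Stability Condition

Iterating (3) yields
$$
r_{k,i}\le W_k(-1,i+1)\|w^o\|+\sum_{j=0}^iW_k(j,i-j)\,\omega_j .
$$
The variable $\omega_j$ is $\mathcal F_j$-measurable and has a fixed, finite second moment. Minkowski's inequality therefore gives the following.

**Lemma 3.1:** Suppose there are $K$ and $\theta<1$ such that $\mathrm E[W_k(j,T)^2\mid\mathcal F_j]\le K\theta^T$ for all $k,j,T$ and all convex rules. Then the stepsizes are safe.

### C. Divergence Condition

**Lemma 3.2:** The stepsizes are divergent if, for some $T$, either

a) $\mathrm E\ln W_{kk}(0,T)>0$ for some $k$, or

b) $\mathrm E\ln\max_\ell W_{k\ell}(0,T)>0$ for every $k$.

*Proof:* Under b), concatenate $m$ best paths, each starting where the previous one ended, and return to $k$ in $D$ steps. The expected log-gain grows at least linearly in $m$, while the return loses at most $CD$ in expectation. So b) implies a) with a larger $T$. Assume a), and use the largest-norm rule.

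*Step 1: growth from a large error.* By (4),

$$
r_{k,jT}\ge G_j\,r_{k,(j-1)T}-Y_j. \tag{7}
$$

Here $G_j=W_{kk}((j-1)T,T)$ and
$$Y_j=\Big(\prod_t\max_\ell J_{\ell,t}\Big)\sum_t(\omega_t+2\|w^o\|),$$
with $t$ ranging over the $j$th block. Each of the sequences $\{G_j\}$ and $\{Y_j\}$ is i.i.d., with terms independent of the history before their block. Also $\mathrm E\ln G_j>0$ and $\mathrm E\ln(1+Y_j)<\infty$.

By the strong law and the Borel–Cantelli lemma, there are $K,\delta>0$ such that, with probability at least $1/2$,
$$G_1\cdots G_j\ge e^{2\delta j}/K\quad\text{and}\quad Y_j\le Ke^{\delta j}\qquad\text{for all }j.$$
On this event $r_{k,jT}\ge G_1\cdots G_j\,(r_{k,0}-K')$, where $K'=K^2/(e^\delta-1)$. The same holds from any block boundary, conditionally on the past.

*Step 2: probability one.* For at least one of the equally likely regressors $\pm u_{k,i}$, we have $\|\tilde\phi_{k,i}\|\ge\mu_k\|u_{k,i}\||v_k(i)|$. Hence $\Pr(r_{k,i}>K'\mid\mathcal F_{i-1})\ge\eta$ for a constant $\eta>0$.

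The event $\{\liminf_j j^{-1}\ln r_{k,jT}>0\}$ thus has conditional probability at least $\eta/2$ given any $\mathcal F_i$. By Lévy's zero–one law, it has probability one. Every site at a large time is reached from some $(k,jT)$ within $D+T$ steps, and $|\ln\xi_{\ell,i}|$ and $\ln(1+\omega_i)$ are almost surely $o(i)$. So (4) extends the exponential growth to all nodes and times.

*Step 3: unbounded mean.* Let $\ell\ne k$ be a neighbor of $k$. Project $\phi_{k,i}-\phi_{\ell,i}$ onto $e$, and average over all data of time $i$ except $u_{k,i}$. Jensen's inequality gives
$$\mathrm E\|\phi_{k,i}-\phi_{\ell,i}\|\ge\mu_k\,\mathrm Er_{k,i-1}\cdot\inf_y\mathrm E|z-y|,$$
which tends to infinity by Fatou's lemma.

Given $m$, there are therefore a time $i$ and a real coordinate $f$ with $\mathrm E|f(\phi_{k,i})-f(\phi_{\ell,i})|\ge2m$. At that time, node $k$ may copy the vector with the larger $f$, or the vector with the smaller $f$. One of these two policies gives $\|\mathrm E\psi_{k,i}\|\ge m$. Adopt it, and then resume the largest-norm rule. Steps 1 and 2 apply from any state, so this can be repeated for $m=1,2,\dots$. ∎

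## IV. STEPSIZE ANALYSIS

### A. General Regressors

We separate contraction from expansion by setting

$$
a(p)=\max_k\sup_{\|e\|=1}\mathrm E\big[\min\{1,\|(I-\mu_ku_{k,i}^*u_{k,i})e\|\}^p\big],\qquad b=\sum_k\mathrm E[J_{k,i}^4-1].
$$

Since $\xi\le\min\{1,\xi\}J$, we have $W_k\le W^-W^+$. Here $W^-$ is defined like $W_k$ with $\min\{1,\xi\}$ in place of $\xi$, and $W^+=\prod_t\max_\ell J_{\ell,t}$.

Condition on $\mathcal F_j$. Summing over paths gives $\mathrm E(W^-)^p\le(na(p))^T$, while $\mathrm E(W^+)^4\le(1+b)^T$. For $p\ge4$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathrm EW_k^2\le\big[(1+b)(na(p))^{4/p}\big]^{T/2}.$$
Lemma 3.1 now yields the following test.

**Theorem 4.1 (Stability Without Independent Weights):** Under Assumption 2.1a, the stepsizes are safe if $(1+b)(na(p))^{4/p}<1$ for some $p\ge4$. In particular, it suffices that $na(p)\le1/2$ and $b\le2/p$.

### B. Sharp Limit for Gaussian Regressors

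Let all nodes use the same $\mu$. Put $S(y)=\Pr(\|u\|>y)$ and $L=Nn^\gamma$, and define $q$ by

$$
\Pr(\|u\|^2>q)=1/L. \tag{8}
$$

Since $\|u\|^2\ge z$, we have $q\ge(1-o(1))\gamma\ln N$. Also $q\ge M$ for large $N$, because $\inf_M\Pr(\|u\|^2>M)>0$.

The density of $\|u\|$ is proportional to $y^{2M/\gamma-1}e^{-y^2/\gamma}$. This implies

$$
S(y/\theta)\ge S(y)^{1/\theta}\quad(\theta\ge1),\qquad S(y+t)\le e^{-t^2/\gamma}S(y)\quad(y^2\ge M,\ t\ge0). \tag{9}
$$

The first bound holds because the density, and hence $S$, is log-concave and $S(0)=1$. For the second, a change of variable gives $S(\theta y)\le\theta^{2M/\gamma}e^{-(\theta^2-1)y^2/\gamma}S(y)$, and we use $M\ln\theta\le y^2(\theta-1)$.

Fix $\varepsilon\in(0,1)$. All the estimates below are uniform in $M$.

*Safe range.* Let $\mu\le2(1+\varepsilon)^{-3}/q$ and $\rho^2=2/((1+\varepsilon)\mu)$. Then $\rho\ge(1+\varepsilon)\sqrt q$, so $\rho-\sqrt q\ge\varepsilon\rho/2$. Since $\rho^2\ge1/\mu$, (9) gives
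$$S(\rho)\le L^{-1}e^{-\varepsilon^2/(8\mu)}.$$

When $\|u\|\le\rho$, (2) gives $\xi^2\le e^{-\varepsilon\mu z}$. Take $p=2(4n)^\gamma/(\varepsilon\mu)$. By (5), for $N\ge4$,
$$a(p)\le\frac1{4n}+S(\rho)\le\frac1{2n}.$$

Next, $J=1$ unless $\|u\|=\rho+t$ with $t>0$, and in that case $J\le4+2t^2$. By (9), $\mathrm E[J^4-1]\le CS(\rho)$. Therefore
$$b\le Cn^{-\gamma}e^{-\varepsilon^2/(8\mu)}.$$
This is at most $2/p=\varepsilon\mu(4n)^{-\gamma}$ once $\mu$ is below a constant that depends only on $\varepsilon$. That holds for large $N$, and then Theorem 4.1 applies.

*Divergence.* Let $\mu=2(1+\varepsilon)^3/q$, and suppose that $D=o(\ln N)$ and $n/n_{\min}=N^{o(1)}$. Call a site a *burst* if
$$\|u\|^2\ge q/(1+\varepsilon)^2\quad\text{and}\quad z\ge(\varepsilon/4)\ln N.$$
At a burst, (2) gives $\xi^2\ge1+\frac12\varepsilon^2\mu\ln N$. Since $\mu\ln N\le C$, it follows that $\ln\xi\ge\varepsilon^2\mu\ln N/C$.

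Both defining events are increasing in $z$, and $\|u\|^2-z$ is independent of $z$. The events are thus positively correlated. By (5) and (9), a site is a burst with probability at least $L^{-1}N^{\varepsilon/4-o(1)}$. For large $N$ this probability is also at most $1/2$. Put $T=D+n_{\min}^\gamma$. With probability tending to one, one of the $Nn_{\min}^\gamma$ sites with time in $(D,T]$ is a burst.

From any node $k$, follow the greedy path, which always steps to the available site of least loss. If there is a burst in $(D,T]$, let $(\ell,t)$ be the earliest, breaking ties by node index. Leave the greedy path at time $t-D$, reach $\ell$ at time $t$ along a predetermined route, and continue greedily.

We bound the expected losses by (6).

- The first part loses no more than the entire original greedy path, which loses at most $C\mu(1+Tn_{\min}^{-\gamma})$.
- Given $(\ell,t)$ and the history up to $t-D$, each intermediate site of the route is conditioned at most on not being a burst. The route thus loses at most $C\mu D$.
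- The last part uses unconditioned sites and loses at most $C\mu Tn_{\min}^{-\gamma}$.

Consequently,
$$\mathrm E\ln\max_\ell W_{k\ell}(0,T)\ge\mu\,\big(\varepsilon^2\ln N/C-CD\big)>0$$
for large $N$, and Lemma 3.2b applies. We have proved the following.

**Theorem 4.2 (Sharp Stepsize Limit):** Let Assumption 2.1 hold, let $q$ be given by (8), and let $N\to\infty$ with $M$ varying arbitrarily.

a) Every sequence of networks has $\mu^\star\ge(2-o(1))/q$.

b) If $D=o(\ln N)$ and $n/n_{\min}=N^{o(1)}$, then for each $\varepsilon\in(0,1)$ the stepsize $2(1+\varepsilon)^3/q$ is eventually divergent. Hence $\mu^\star=(2+o(1))/q$.

For fixed $M$ we have $q\sim\gamma\ln(Nn^\gamma)$. Fully connected networks therefore satisfy
$$
\mu^\star\sim\frac1{3\ln N}\ \ \text{(real data)},\qquad \mu^\star\sim\frac1{\ln N}\ \ \text{(complex data)}.
$$
With independent weights, [1, Theorem 4.4] gives convergence in the mean for all $\mu<2$. If instead $M/\ln N\to\infty$, then $q\sim M$, and the familiar range $\mu<2/M$ is asymptotically safe.

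### C. Slowly Varying Weights

The largest-norm rule switches abruptly, but divergence does not depend on this.

**Proposition 4.3:** Let Assumption 2.1 hold, and fix $M$ and an integer $H\ge2$. For all sufficiently small $\mu$, a fully connected network with $N\ge e^{6/\mu}$ has a convex rule with $|c_{\ell k}(i)-c_{\ell k}(i-1)|\le1/H$ whose errors are almost surely unbounded.

*Proof:* Each node gives weight $\alpha_i$ to a leader and $1-\alpha_i$ to itself. Here $\alpha_i=|1-i/H|$ for $0\le i\le2H$, extended periodically. Whenever $\alpha_i=0$, the node with the largest $\|\phi_{\ell,i}\|$ becomes the leader. At the start of each period, all nodes share one error vector, of norm $r$ say.

Consider the event that the leader and some other node both have $\mu\|u\|^2\le1/(2H)$ in the first $H-1$ steps, and that this other node has $\mu z\ge5$ at step $H$. By (5), its probability tends to one as $\mu\to0$.

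On this event, the first $H-1$ steps multiply that node's initial error by a matrix within $1/2$ of the identity, apart from noise terms. Step $H$ has $\xi\ge4$, which raises the norm to at least $2r$. Off the event, we use the old leader's gain as a lower bound. The new leader then runs alone for $H$ steps, after which every node holds its estimate.

Thus (7) holds with $T=2H$, the same $Y_j$, and i.i.d. gains satisfying $\mathrm E\ln G_j\ge(1-o(1))\ln2-CH\mu>0$. Steps 1 and 2 of the proof of Lemma 3.2 give divergence along the ends of the periods. ∎

## V. TOPOLOGY ANALYSIS

We now fix $M$ and ask when the safe range can be independent of $N$.

### A. A Small-Stepsize Criterion

Write $\mu_k=\lambda_k\mu$ with $0<\lambda_k\le1$. Give site $(k,i)$ the *cost* $\lambda_kz_{k,i}$. Let $\tau_{\ell k}(T)$ be the least total cost of a path of length $T$ from $\ell$ to $k$, or infinity if there is none. Set $s=3.5/\gamma$.

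**Lemma 5.1:** Given $M$, $T$, $\theta<1$, and a bound on $n$, there is $\bar\mu>0$ with the following property. If

$$
\max_k\sum_\ell\mathrm Ee^{-s\tau_{\ell k}(T)}\le\theta, \tag{10}
$$

then the stepsizes $\lambda_k\mu$ are safe for all $\mu\le\bar\mu$.

*Proof:* Put $p=s/\mu$. Since $\ln3.55<4.55/3.55$, concavity gives $\ln(y-1)\le y/3.55$ for all $y>1$. Hence
$$\xi^p\le J^p\le\exp\Big(\frac{3.5}{3.55}\cdot\frac{\|u\|^2}{\gamma}\Big),$$
and the right side is integrable. By (2) and dominated convergence, $\mathrm E|\xi^p-e^{-s\lambda z}|\to0$ as $\mu\to0$, uniformly in $\lambda\in(0,1]$.

Let $\Theta(T)=\max_k\sum_\ell\mathrm EW_{\ell k}(0,T)^p$. At most $n^T$ paths end at $k$, and each gain is a product of $T$ independent factors. So $\Theta(T)\le\theta+o(1)<1$, uniformly over the networks in question. The function $\Theta$ is finite, and splitting paths shows that $\Theta(T+T')\le\Theta(T)\Theta(T')$. It therefore decays geometrically. Since $\mathrm EW_k^2\le\Theta^{2/p}$ for $p\ge2$, Lemma 3.1 applies. ∎

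### B. Volume Growth

For a family of networks, let $V(R)$ be the supremum of the number of nodes in a ball of radius $R$.

Suppose first that $R^{-1}\ln V(R)\to0$, and let $\lambda_k\ge1/\kappa$ for all $k$. Choose $s'\ge s$ such that $V(1)(1+\gamma s'/\kappa)^{-1/\gamma}\le1/2$. Summing over paths gives $\mathrm Ee^{-s'\tau_{\ell k}(T)}\le2^{-T}$. By Jensen's inequality, the left side of (10) is at most $V(T)2^{-Ts/s'}$. This is below $1/2$ for a suitable $T$.

Suppose instead that $R^{-1}\ln V(R)\not\to0$. Since $V$ is submultiplicative, there is $\beta>0$ with $V(R)\ge e^{\beta R}$ for all $R$. Take $R=\lceil4/(\beta\mu)\rceil$. Some network in the family has a node $k$ with at least $(e^{4/\mu}-1)/R$ nodes at one distance $R'$, where $1\le R'\le R$. Give these nodes the stepsize $\mu$, and give all others $\mu/\kappa$.

Among these nodes, select the one with the largest $\xi$ at time $R'+1$. By (5), this value is at least $2$ with probability tending to one as $\mu\to0$. Go from $k$ to the selected node and back along a shortest route. The other sites of this path are independent of the selection and have stepsize $\mu/\kappa$. Hence
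$$\mathrm E\ln W_{kk}(0,2R')\ge\ln2-o(1)-CR\mu/\kappa.$$
Since $R\mu\to4/\beta$, this is positive for a large fixed $\kappa$ and all small $\mu$. Lemmas 5.1 and 3.2a give the following dichotomy.

**Theorem 5.2 (Volume Growth):** Let Assumption 2.1 hold, and fix $M$ and a family of networks.

a) If $R^{-1}\ln V(R)\to0$, then for every $\kappa\ge1$ there is $\bar\mu>0$ such that all stepsizes with $\max_k\mu_k\le\min\{\bar\mu,\ \kappa\min_k\mu_k\}$ are safe on every network of the family.

b) Otherwise there is $\kappa$ such that, for every sufficiently small $\mu$, some network of the family has a divergent assignment of stepsizes from $\{\mu/\kappa,\mu\}$.

### C. Critical Degree

With a common stepsize, some exponential growth can be tolerated. Let $\Delta^\star=2$ for real data and $\Delta^\star=4$ for complex data.

*At most $\Delta^\star$ links.* For real data, the networks are lines and rings, and Theorem 5.2a applies.

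For complex data, the costs are unit exponentials, $s=3.5$, and $n\le5$. Let $m_t=|\mathcal N_{\pi_{t-1}}\cap\mathcal N_{\pi_{t+1}}|$ for $2\le t\le T$. On a cheapest path, $\pi_t$ has the least cost at time $t$ among these $m_t$ nodes. These conditions involve different times and are therefore independent. Moreover,
$$\mathrm E\big[e^{-sz_1};\ z_1=\min\{z_1,\dots,z_m\}\big]=\frac1{s+m}.$$
It follows that

$$
\sum_\ell\mathrm Ee^{-s\tau_{\ell k}(T)}\le\sum_{\pi:\ \pi_{T+1}=k}\ \prod_{t=2}^T\frac1{3.5+m_t}. \tag{11}
$$

Build the path backward from $k$. Give a partial path the potential $0.83$ if its two most recently added nodes coincide, and $1$ otherwise. We sum the new factor times the new potential over all extensions.

- *After a stay* at a node with $n_\ell=5$, the sum is at most $0.83/8.5+4/5.5<0.825$. Here we used $m_t\ge2$ for the four moves. For $n_\ell\le4$ it is at most $(0.83+3)/5.5<0.7$.
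- *After a move*, both staying and stepping back have $m_t\ge2$, and there are at most three other choices. The sum is at most $(0.83+1)/5.5+3/4.5<0.9994$.

In both cases the sum is at most $0.9994$ times the old potential. Thus (11) is at most $(5/0.83)\,0.9994^{T-1}$, and (10) holds with a single $T$ for all these networks.

*One more link.* Consider a network in which every node has $\Delta^\star+1$ links and the girth is large. Near any node $k$, it contains a rooted tree in which each node has $B=\Delta^\star$ children. Set $h=3.6/\gamma$.

Lemma A.1 in the Appendix supplies constants $R,t_0,c_0$. Given a site $(\ell,t)$, call $(\ell',t+t_0)$ its *offspring* if $\ell'$ lies $R$ levels below $\ell$ and is reached in $t_0$ steps at cost at most $c_0$, using only descendants of $\ell$ that are $1$ to $R$ levels below it. The lemma states that the mean number of offspring exceeds $e^{hc_0}$.

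Different individuals use disjoint sets of nodes. They thus form a Galton–Watson process with boundedly many offspring. Its generation sizes, divided by their means, converge to a limit that is positive with some probability $p_0>0$ [10, Ch. I].

From the site $(k,1)$, descend directly for $A$ levels, and start one such process at each of the $B^A$ sites reached. Run them for $j=\lceil1.28/(c_0\mu)\rceil$ generations. With probability at least $1-(1-p_0)^{B^A}-o(1)$, the last generation has at least
$$e^{hc_0j}\ge e^{4.608/(\gamma\mu)}$$
members. Let each member stay in place for one more step. These final sites are independent of everything used so far. By (5), with conditional probability tending to one, some final site has $\mu z\ge4.6$, and hence $\xi\ge3.6$.

The path to that site has length $T=A+2+jt_0$. Its first $A+1$ sites come from a fixed finite set, so their loss tends to zero in probability. Every site in the middle part has $z\le c_0$, so by (2) this part loses at most
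$$\frac{\mu c_0j}{1-\mu c_0}=1.28+o(1).$$
Since $\ln3.6>1.2809$, the log-gain exceeds $0.0008$, except with probability $\eta\le(1-p_0)^{B^A}+o(1)$.

On the exceptional event, use a fixed path. By (6) and the Cauchy–Schwarz inequality,
$$\mathrm E\ln\max_\ell W_{k\ell}(0,T)\ge0.0008(1-\eta)-C\mu T\sqrt\eta.$$
As $\mu\to0$, $\mu T$ tends to $1.28\,t_0/c_0$, which does not depend on $A$. The bound is therefore positive for a large fixed $A$ and all small $\mu$. The construction works from every node if the girth exceeds $2T+1$, and no constant in it depends on $M$. Lemma 3.2b completes the proof of the following result.

**Theorem 5.3 (Critical Degree):** Let Assumption 2.1 hold with a common stepsize. Let $\Delta^\star=2$ for real data and $\Delta^\star=4$ for complex data.

a) For each $M$ there is $\bar\mu>0$ such that $\mu^\star\ge\bar\mu$ for every network with at most $\Delta^\star$ links per node.

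b) There are absolute constants $\mu_0,C>0$ such that, for every $M$, each $\mu\le\mu_0$ is divergent on every $(\Delta^\star+1)$-regular network of girth at least $C/\mu$.

**Remark 5.4:** For all $d,g\ge3$ there is a connected $d$-regular graph of girth at least $g$ with at most $4d^g$ nodes [11]. The networks in b) can thus be chosen with $N\le e^{C/\mu}$. For fixed $M$, Theorem 4.2a then shows that their limit $\mu^\star$ is of exact order $1/\ln N$. For real data, three links per node can therefore be as harmful as full connectivity, up to a constant factor.

## VI. NUMERICAL EXAMPLE

We evaluate Theorem 4.1 for the sizes used in [1], namely $N=15$ and $M=5$, with real white Gaussian regressors of unit power. Take $\mu=0.05$ and $p=2\times10^4$.

When $\|u\|^2\le20$, we have $\xi^p\le e^{-500z}$. Hence
$$a(p)\le1001^{-1/2}+\Pr(\chi_5^2>20)<0.033,$$
so $na(p)<1/2$. Moreover, $\Pr(\chi^2_5>40)<2\times10^{-7}$ and $\mathrm E[J^4-1\mid\|u\|^2>40]<1$. These give $b<3\times10^{-6}<2/p$.

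The stepsize $0.05$ is thus safe on every topology with 15 nodes. For comparison, the mean-square limit of a single filter is $2/7$.

## VII. CONCLUSION

The independence assumption in [1, Theorem 4.4] cannot be removed, even for white Gaussian regressors and arbitrarily small stepsizes. For these regressors, we found the exact degree at which a size-independent stepsize range is lost, the growth condition that preserves such a range for unequal stepsizes, and the sharp limit for nearly regular networks of small diameter.

The divergent rules are deliberately adverse, and for fixed $M$ they require networks that are exponentially large in $1/\mu$. We do not claim that the particular combiner of [1] diverges. Our positive results give a bounded mean-square error, and they do not assert unbiasedness. Sharp limits for colored regressors remain open.

## APPENDIX: CHEAP ROUTES IN A REGULAR TREE

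Consider a rooted tree in which every node has $B$ children, with $B=2$ for real data and $B=4$ for complex data. Sites carry independent costs distributed as $z$. A *route* starts from the root at time $0$, moves to a neighbor or stays at each step, and pays for every site after the initial one. Let $h=3.6/\gamma$.

**Lemma A.1:** There are integers $R,t_0$ and a number $c_0>0$ with the following property. The expected number of nodes of depth $R$ that can be reached in exactly $t_0$ steps, at cost at most $c_0$, through nodes of depths $1,\dots,R$, exceeds $e^{hc_0}$.

*Proof:* Fix a node of depth $R$, and let $k_1,\dots,k_R$ be the nodes leading to it. Let $\tau$ be the least cost of an allowed route to $k_R$ with at most $3R$ steps. We claim that

$$
\mathrm Ee^{-h\tau}\ge(\mathrm Ee^{-hz})^2F^{R-2}\quad\text{for a constant }F>1/B. \tag{12}
$$

The first two steps go directly to $k_2$. It remains to describe the advance from a site $(k_j,t)$ to the node $k_{j+1}$, for $2\le j<R$.

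*Real data.* If the site $(k_{j+1},t+1)$ costs at most $1$, move there. Otherwise stay for one step and then move. No site later than the arrival time is inspected, so the costs of successive advances are i.i.d. Their Laplace transform at $h=1.8$ is
$$
F=\frac{\Pr(z\le4.6)}{\sqrt{4.6}}+\frac{\Pr(z>1)}{4.6}>0.95\times0.466+\frac{0.31}{4.6}>\frac12 .
$$

*Complex data.* Following [7], attach an independent unit-rate Poisson clock to each allowed site. Declare a site reached at the first ring of its clock after one of its predecessors has been reached. By induction over time layers, the waiting times are independent unit exponentials. The reaching times thus have the joint law of the least costs. If the clocks along a route ring in order, its last site is reached no later than the last of these rings.

Starting from $(k_j,t)$, wait until one of the following sequences has rung in order:

1. $(k_{j+1},t+1)$;
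2. $(k_j,t+1)$, then $(k_{j+1},t+2)$;
3. $(\ell,t+1)$ for any of the five nodes $\ell\in\mathcal N_{k_j}\setminus\{k_{j+1}\}$, then $(k_j,t+2)$, then $(k_{j+1},t+3)$.

Then restart from the end of that sequence, using only later rings. By the strong Markov property, the durations of successive advances are i.i.d., and their sum bounds the remaining reaching time.

Each duration is $\min\{Z,X\}$. Here $Z$ is the unit exponential time needed by sequence 1, and $X$ is the independent time needed to finish sequence 2 or 3. The time $X$ begins with an exponential wait of rate $5$. After that wait, sequence 3 needs two more rings. Sequence 2 needs one more ring with probability $1/5$, and two otherwise, on clocks distinct from those two.

In these two cases, the remaining time has density $(1+2y)e^{-2y}$ and $(2y+2y^2)e^{-2y}$, respectively. Hence
$$
\mathrm Ee^{-4.6X}=\frac5{9.6}\left[\frac15\Big(\frac1{6.6}+\frac2{6.6^2}\Big)+\frac45\Big(\frac2{6.6^2}+\frac4{6.6^3}\Big)\right]>0.045,
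$$
and
$$
F=\mathrm Ee^{-3.6\min\{Z,X\}}=\frac{1+3.6\,\mathrm Ee^{-4.6X}}{4.6}>0.252>\frac14 .
$$
This proves (12).

Finally, let $m(t,c)$ be the expected number of depth-$R$ nodes reachable by an allowed route of exactly $t$ steps and cost at most $c$. Suppose that $m(t,c)\le e^{hc}$ for all $t$ and all $c>0$. Summing (12) over the $B^R$ nodes of depth $R$ gives
$$
B^R(\mathrm Ee^{-hz})^2F^{R-2}\le\sum_{t=1}^{3R}\int_0^\infty he^{-hc}\min\{e^{hc},B^R\}\,dc=3R(1+R\ln B).
$$
Since $BF>1$, this fails for large $R$. ∎
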